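\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{On robustness of optimal filters\\ without exponential recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear filter is run with a slightly wrong model on every step. We show that its mean error stays small uniformly in time, with no rate of recurrence assumed. The signal is ergodic, and its initial law is dominated by a multiple of the invariant one. The wrong model, which may be transient, satisfies local mixing and a Lyapunov condition that involves the observations. Under polynomial mixing the error is bounded by a power of the model error, with the best possible exponent. For a continuous sensor $h$ in Gaussian or similar additive noise, the filter is robust for all stationary signals with positive, locally regular transition densities if and only if $h$ takes a value which it does not approach at infinity.
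\end{abstract}

\section{Introduction}

A wrong initial law is an error that a filter makes once. A wrong transition kernel or observation density is an error that it repeats on every step, and one wants to know whether such errors pile up. For uniformly mixing signals they do not: see \cite{LO}, which builds on \cite{AZ}, and \cite{CvH} for continuous time. Kleptsyna and Veretennikov \cite{KV15} took up the non-uniformly ergodic case. Their bound on the mean error is $Cq$, where $q$ is a uniform bound on the logarithm of the ratio of the two models. Both the true and the wrong signal have to be exponentially recurrent. In addition, the likelihood has to depend on the state so weakly that it cannot spoil this recurrence, which excludes Gaussian noise. Slower recurrence, errors that are only locally small, and filtering with an estimated parameter are left open there.

Slower recurrence is a real obstacle. A signal with a restoring drift of order $1/|x|$ becomes transient after an arbitrarily small uniform change of the drift, so without observations no time-uniform bound can hold. Our main point is that the observations can do the work of exponential recurrence. They need not locate the signal. It is enough that a signal staying far away would give some statistic of the data a wrong average.

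Theorem \ref{T1} proves robustness under local mixing and a Lyapunov condition which expresses this idea. The signal is only assumed ergodic, with initial law at most a multiple of the invariant law, and the model error only has to be small in an $L^p$ mean, $p\ge2$. If the signal mixes at the rate $n^{-\beta}$, the filtering error is at most $Cq^{\min(1,\gamma)}$, where
\[
\frac1\gamma=\frac1{2\beta}+\frac1p ,
\]
with an extra logarithm when $\gamma=1$. Thus the linear bound of \cite{KV15} for uniformly small errors survives for every $\beta>1/2$. Theorem \ref{T3} shows that the exponent cannot be improved.

Theorem \ref{T2} concerns observations $h(X_n)+\zeta_n$ with continuous $h$ and regular (for example, Gaussian) noise. It identifies the sensors $h$ which give a robust filter for \emph{every} stationary signal with a regular transition density. They are those which take a value that they do not approach at infinity, and they are open and dense among bounded continuous functions. Corollary \ref{C1} applies this to adaptive filtering in the additive model. Under a domination condition, strong consistency of the estimator suffices, whereas \cite{Pa} uses uniform mixing and large deviation conditions.

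Forgetting of the initial law under local mixing was proved in \cite{KV08} and \cite{DFMP}. Condition (H2) of \cite{DFMP} already combines the likelihood with a Lyapunov function, but it asks their joint effect to be arbitrarily strong at infinity. This fails for a bounded sensor and a weak drift. See also \cite{Wh} for multiplicative drift conditions. Van Handel \cite{vH} reduces time-averaged consistency of particle filters to their tightness, and checks tightness for geometrically ergodic signals. Two recent papers treat model errors directly. The linear bound of \cite{GACM} assumes a correct observation model, non-expansive updates and a uniform one-step contraction. Del Moral and Gerber \cite{DG} obtain a bound of order $q\ln(1/q)$ with no stability of the signal. They need a likelihood which confines the state, and a compatibility condition on the observations which data drawn from the model satisfy only on finite horizons. Here the sensor may be arbitrarily weak and may vanish outside a small ball.

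Three known ideas enter the proofs. The coupling of two conditional copies of the signal in Lemma \ref{Lcoup} follows \cite{KV08,DFMP}. In Lemma \ref{Lkey} a posterior probability is bounded by treating its numerator and denominator separately, as in Schwartz's consistency theorem \cite{Sch}. The necessity part of Theorem \ref{T2} uses the fact that a sufficiently rich mixture predicts well on average, cf.\ \cite{Ba}.

Section \ref{S2} gives the setting, the results and six lemmata. The lemmata are proved in Section \ref{S3}, and the results in Sections \ref{S4}--\ref{S6}.

\section{Setting and Main Results}\label{S2}

The signal $(X_n)_{n\ge0}$ is a Markov chain in $\R^d$ with kernel $Q$ and initial law $\mu_0$. Given the signal, the observations $Y_n\in\R^\ell$, $n\ge1$, are independent with densities $\Psi(X_n,\cdot)$. The symbols $\PP$ and $\E$ refer to this true model; we add the subscript $\pi$ when $\mu_0=\pi$. Let $\mathcal F_n=\sigma(X_{0:n},Y_{1:n})$.

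On step $k$ the statistician uses a Markov kernel $P_k$ and probability densities $\Xi_k(x,\cdot)$ instead of $Q$ and $\Psi$. They may depend measurably on $Y_{1:k-1}$. The exact and the wrong filter are the probability measures
\[
\mu_n(dx)\propto\Psi(x,Y_n)\,(\mu_{n-1}Q)(dx),\qquad
\mu'_n(dx)\propto\Xi_n(x,Y_n)\,(\mu'_{n-1}P_n)(dx),
\]
with $\mu'_0=\mu_0$. The total variation norm $\|\cdot\|$ is normalised so that mutually singular probability measures are at distance $2$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\KL$ for relative entropy.

The basic example is
\begin{align}
X_{n+1}&=X_n+b(X_n)+\xi_{n+1},\label{sig}\\
Y_n&=h(X_n)+\zeta_n,\label{obs}
\end{align}
with independent i.i.d.\ noises, where the wrong model has Borel coefficients $\tilde b_k,\tilde h_k$ in place of $b,h$.

A noise density $f$ is called \emph{regular} if it is a non-degenerate Gaussian density, or if $\ln f$ is Lipschitz and the Fourier transform $\hat f$ is non-zero on a dense set. Laplace and Student densities are regular. For a regular $f$ and $p\ge2$,
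\begin{equation}\label{noise}
\Big|\ln\frac{f(z+v)}{f(z)}\Big|\le|v|\,(\phi(z)+C|v|),\qquad
\|f^{1/p}(\cdot+v)-f^{1/p}\|_{L^p(dz)}\le C_p|v| ,
\end{equation}
where $\phi(z)=C(1+|z|)$ in the Gaussian case and $\phi=C$ otherwise. The second bound holds because $|\nabla f^{1/p}|\le\phi f^{1/p}\in L^p(dz)$.

A kernel is called \emph{regular} if it has a density which is bounded, and bounded away from zero, on compact subsets of $\R^d\times\R^d$, and if its transition laws from any ball form a tight family. A family of kernels is regular if these properties hold uniformly over it. An example is the family \eqref{sig} with regular noise and with all drifts dominated by one locally bounded function. An invariant probability of a regular kernel is unique and ergodic, and its density is bounded away from zero on balls.

\subsection{Main results}

\subsection*{Assumptions}
Conditions (H2)--(H4) are imposed for all $k$ and all values of $Y_{1:k-1}$.

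\begin{enumerate}
\item[(H1)] --- ergodicity ---

The kernel $Q$ has an ergodic invariant probability $\pi$, and $\mu_0\le C_0\pi$.

\item[(H2)] --- positivity ---

We have $\Psi>0$ and $\Xi_k>0$, and $P_k(x,\cdot)$ is equivalent to $Q(x,\cdot)$ for each $x$.

\item[(H3)] --- local mixing ---

For every ball $K$ centred at $0$ there is $C_K>1$ such that
\[
P_k(x,A)\le C_KP_k(v,A)\qquad(x,v\in K,\ A\subset K).
\]

\item[(H4)] --- Lyapunov condition weighted by the observations ---

There are a function $V\ge1$ with $\pi(V)<\infty$ and $V(x)\to\infty$ as $|x|\to\infty$, a bounded function $g$ with $\E_\pi g(Y_1)\ge0$, and constants $\rho\in(0,1)$ and $C_1$, such that
\[
\iint e^{g(y)}\,V(x')\,\Xi_k(x',y)\,dy\,P_k(x,dx')\le\rho V(x)+C_1 .
\]

\item[(H5)] --- errors small in the mean ---

Let $2\le p<\infty$ and $0<q\le1/2$, and put
\[
\lambda_k=\frac{dP_k(X_{k-1},\cdot)}{dQ(X_{k-1},\cdot)}(X_k)\;\frac{\Xi_k(X_k,Y_k)}{\Psi(X_k,Y_k)} .
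\]
There is a non-random function $\Lambda\ge0$ with $\E_\pi\Lambda(X_0,X_1,Y_1)\le q$ such that, for all $k$,
\[
\|\lambda_k^{1/p}-1\|_p\le q,\qquad \ln\lambda_k\ge-\Lambda(X_{k-1},X_k,Y_k)\quad\text{a.s.}
\]
\end{enumerate}

\begin{Theorem}\label{T1}
Under (H1)--(H5),
\[
\sup_n\E\|\mu'_n-\mu_n\|\le\omega(q),\qquad\text{where }\ \omega(q)\to0\ \text{ as }q\to0 .
\]
The function $\omega$ depends only on the true model, on $p$, and on the functions and constants in (H3) and (H4). Suppose in addition that, for some $\beta>0$,
\begin{equation}\label{mix}
\int\pi(dx)\,\|Q^n(x,\cdot)-\pi\|\le Cn^{-\beta}\qquad(n\ge1),
\end{equation}
and define $\gamma=\gamma(\beta,p)$ by $1/\gamma=1/(2\beta)+1/p$. Then one may take
\[
\omega(q)=\begin{cases}Cq,&\gamma>1,\\ Cq\ln(1/q),&\gamma=1,\\ Cq^\gamma,&\gamma<1.\end{cases}
\]
\end{Theorem}

\begin{Remark}
With $g=0$, (H4) is the usual condition of exponential recurrence, and it puts no restriction on the size of the likelihood. So assumption (A5) of \cite{KV15} is not needed when $\mu_0\le C_0\pi$. (That paper allows any $\mu_0$ with an exponential moment.) With $g\ne0$, (H4) may hold for a transient kernel; see Lemma \ref{Lsens}.
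\end{Remark}

\begin{Remark}\label{Rq}
Here are four ways to check (H5), when the resulting $q$ is at most $1/2$.

\emph{Example 1: uniform errors.} Assumption (A1) of \cite{KV15} gives $|\ln\lambda_k|\le q$. Then (H5) holds for every $p$, and the bound is linear whenever $\beta>1/2$.

\emph{Example 2: local errors.} Let $|\ln\lambda_k|\le q_\infty$ always, and $|\ln\lambda_k|\le q_{\rm loc}$ when $(X_{k-1},X_k,Y_k)$ lies in a set of stationary probability $1-\varepsilon$. Then (H5) holds with $q=Ce^{q_\infty}(q_{\rm loc}+q_\infty\varepsilon^{1/p})$. This is a localisation of the kind asked for in \cite[Remark 4]{KV15}, with a stationary probability in the remainder instead of a hitting time.

\emph{Example 3: relative entropy.} For a fixed wrong model let $D=\E_\pi\ln(1/\lambda_1)\le1$. Then $\E_\pi(\sqrt{\lambda_1}-1)^2\le D$, and $\E_\pi(\ln\lambda_1)^-\le D+\sqrt{D/2}$ by Pinsker's inequality. So (H5) holds with $p=2$ and $q=C\sqrt D$. The filtering error is $O(\sqrt D)$ whenever $\beta>1$.

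\emph{Example 4: wrong coefficients.} In \eqref{sig}--\eqref{obs} with regular noises, let $|\tilde b_k-b|+|\tilde h_k-h|\le\Delta$, where $\Delta$ is a non-random function. Write $P_k$ and $Q$ also for the densities. By \eqref{noise}, in the norm of $L^p(dx'dy)$,
\begin{align*}
\|(P_k\Xi_k)^{1/p}-(Q\Psi)^{1/p}\|&\le\|(P_k^{1/p}-Q^{1/p})\Xi_k^{1/p}\|+\|Q^{1/p}(\Xi_k^{1/p}-\Psi^{1/p})\|\\
&\le C\Delta(x)+C\,(Q\Delta^p(x))^{1/p}.
\end{align*}
The first bound in \eqref{noise} provides $\Lambda$. So (H5) holds with $q=C\|\Delta\|_{L^p(\pi)}$. In the same way it holds with $q=C\varepsilon$ for any signal observed through \eqref{obs}, if
\begin{equation}\label{ball}
e^{-\varepsilon}Q\le P\le e^{\varepsilon}Q,\qquad\sup|\tilde h-h|\le\varepsilon .
\end{equation}
\end{Remark}

Now consider the observations \eqref{obs} with a general signal. Put
\[
H_\infty=\bigcap_{R>0}\overline{h(\{|x|>R\})} ,
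\]
and introduce the condition
\begin{equation}\tag{S}
h(x_0)\notin H_\infty\quad\text{for some }x_0\in\R^d .
\end{equation}
For $\mu_0=\pi$, let $\mathcal E(\varepsilon)$ be the supremum of $\sup_n\E\|\mu_n'-\mu_n\|$ over all fixed wrong models $(P,\tilde h)$ which satisfy \eqref{ball}.

\begin{Theorem}\label{T2}
Let $h$ be continuous and let the observation noise be regular.
\begin{enumerate}
\item[(a)] If (S) holds, then $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$ for every regular kernel $Q$ with an invariant probability.
\item[(b)] If (S) fails, then there is a regular kernel $Q$ with an invariant probability for which $\mathcal E(\varepsilon)=2$ for all $\varepsilon>0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Condition (S) holds if $|h(x)|\to\infty$, and if $h$ is non-constant and has a limit at infinity. It fails for periodic $h$ and for linear $h$ with a non-trivial kernel. Among bounded continuous functions it is clearly open in the uniform norm. It is also dense: add a small compactly supported bump to the first coordinate of $h$ at a point where this coordinate is close to its supremum. Part (b) concerns the class of all signals. For one given signal we do not claim that (S) or (H4) is necessary.
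\end{Remark}

\begin{Corollary}\label{C1}
Consider \eqref{sig}--\eqref{obs} with regular noises, locally bounded $b$ and continuous $h$, and assume (H1) and (S). Let $\tilde b_k,\tilde h_k$ be estimators built from $Y_{1:k-1}$. Suppose that $|\tilde b_k-b|\le\Delta$ for a non-random locally bounded $\Delta\in L^2(\pi)$, and that almost surely $\tilde b_k\to b$ uniformly on balls and $\tilde h_k\to h$ uniformly on $\R^d$. Then $\E\|\mu'_n-\mu_n\|\to0$.
\end{Corollary}

For the last result, take $d=2$ and standard Gaussian noises in \eqref{sig}--\eqref{obs}. Let
\begin{equation}\label{ex}
b(x)=-\frac{(1+\beta)\,x}{1+|x|^2},\qquad\beta>0,
\end{equation}
and let $h$ be any continuous function of $|x|$ which satisfies (S). We shall see that an invariant probability $\pi$ exists; take $\mu_0=\pi$. For $2\le p\le\infty$ let $\mathcal E_p(q)$ be the supremum of $\sup_n\E\|\mu'_n-\mu_n\|$ over the fixed wrong models with $\tilde h=h$, $\sup|\tilde b-b|\le1$ and $\|\tilde b-b\|_{L^p(\pi)}\le q$.

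\begin{Theorem}\label{T3}
In this model suppose that $\gamma=\gamma(\beta,p)\le1$, where $\gamma(\beta,\infty)=2\beta$. Then \eqref{mix} holds with every exponent smaller than $\beta$. The estimate $\mathcal E_p(q)=O(q^{\gamma'})$, $q\to0$, is true for every $\gamma'<\gamma$ and false for every $\gamma'>\gamma$.
\end{Theorem}

The wrong models in the lower bound generate exactly the same law of the observations as the true one. So no other algorithm can be within $O(q^{\gamma'})$, $\gamma'>\gamma$, of the optimal filters of both models.

\subsection{Auxiliary results}

\begin{Lemma}\label{Lsens}
Let $h$ be continuous and satisfy (S), and let the observation noise be regular. Let $\mathcal P$ be a regular family of kernels, and let $Q\in\mathcal P$ have an invariant probability. Then there is $\varepsilon_0>0$ such that (H2)--(H4) hold, with common functions and constants, whenever $P_k\in\mathcal P$ and $\sup|\tilde h_k-h|\le\varepsilon_0$. Moreover, $PV\le4V$ for all $P\in\mathcal P$.
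\end{Lemma}

In the remaining lemmata (H1)--(H5) are in force. The letters $C,c$ denote positive constants which depend only on the data listed in Theorem \ref{T1}. Put
\[
\theta=\ln\frac2{1+\rho},\qquad a=\frac\theta{80},\qquad
\bar g_k=\frac1T\sum_{i=0}^{T-1}g(Y_{k-i}),\qquad G_k=\max(0,-\bar g_k),
\]
where $g(Y_j)=0$ for $j\le0$. By the ergodic theorem we can fix $T$ so that $\E_\pi G_T\le a/4$. Let $u=T\sup|g|$, and fix $N$ with $1+C_1e^u/N\le e^a$. Finally, fix a ball $K$ centred at $0$ such that
\[
V\ge Ne^u\ \text{ outside }K,\qquad\pi(K^c)\le1/128 .
\]
Let $D_k=\{X_k\in K,\ X_{k+1}\in K\}$, and let $J(s,n)$ be the number of $k\in[s,n)$ for which $D_k$ does not occur. The horizon $n$ is fixed from now on. For $0\le s\le n$ and $1\le m\le n$ put
\[
F_s=\Big\{J(s,n)\ge\frac{n-s}8-1,\ \sum_{k=s+1}^nG_k\le a(n-s)\Big\},\qquad
B_m=\Big\{J(n-m,n)>\frac m4\Big\}.
\]

\begin{Lemma}\label{Ldrift}
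Let the wrong model be run from $X_s=x$, with any past $Y_{1:s}$. Then the probability of $F_s$ is at most $CV(x)e^{-3a(n-s)}$.
\end{Lemma}

Let $\Omega_m$ be the event that, for all $s\in[0,n-m]$,
\[
J(s,n)\le\frac{n-s}{16},\qquad\sum_{k=s+1}^nG_k\le a(n-s),\qquad\sum_{k=s+1}^n\ln\lambda_k\ge-a(n-s).
\]

\begin{Lemma}\label{Ltyp}
We have $\PP(\Omega_m^c)\le r_0(m)+Cq$, where $r_0(m)\to0$ as $m\to\infty$, and $r_0$ depends neither on $n$ nor on the choice of the wrong model. If \eqref{mix} holds with $\beta<2$, then $r_0(m)\le Cm^{-\beta}$.
\end{Lemma}

Let $\PP^t$ be the law of $(X_{0:n},Y_{1:n})$ when the true model is used up to time $t$ and the wrong one afterwards. Let $\Pi^t$ be the conditional law of $X_{0:n}$ given $Y_{1:n}$ under $\PP^t$, and let $\mu^t_n$ be its last marginal. Thus $\mu_n^n=\mu_n$ and $\mu_n^0=\mu'_n$. We write
\[
L_t=\frac{d\PP^t}{d\PP}=\prod_{k=t+1}^n\lambda_k,\qquad
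w_t=\E(L_t\mid Y_{1:n}),\qquad
\varphi_t=\frac{d\Pi^t}{d\Pi^n}=\frac{L_t}{w_t}.
\]
The next lemma is the main step. It says that the wrong posterior, computed from the true data, keeps the signal in $K$ most of the time, however long the wrong model has been in use.

\begin{Lemma}\label{Lkey}
If $0\le t\le n-m$, then $\E\,\Pi^t(B_m)\le\PP(\Omega_m^c)+Ce^{-am}$.
\end{Lemma}

\begin{Lemma}\label{Lcoup}
If $0\le t,t'\le n-m$, then almost surely
\[
\|\mu^t_n-\mu^{t'}_n\|\le e^{-cm}\,\|\Pi^t-\Pi^{t'}\|+2\,|\Pi^t-\Pi^{t'}|(B_m).
\]
\end{Lemma}

\begin{Lemma}\label{Lhel}
If $0\le t\le n$, then $\|\varphi_t^{1/p}-1\|_p\le Cq\sqrt{n-t}$.
\end{Lemma}

\section{Proofs of auxiliary Lemmata}\label{S3}

\emph{Proof of Lemma \ref{Lsens}.}
Conditions (H2) and (H3) are immediate from regularity. By (S), there are $R_0$ and $\varepsilon_0>0$ such that $|h(x)-h(x_0)|>3\varepsilon_0$ for $|x|>R_0$. Take a continuous $\psi\ge0$ which is positive at $h(x_0)$ and vanishes outside the $\varepsilon_0$-neighbourhood of this point. Since $\pi$ has full support, we may normalise it by $\pi(\psi\circ h)=3$. Note that $\psi(\tilde h_k(x))=0$ for $|x|>R_0$.

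Let $f$ be the density of the observation noise. The functions $z\mapsto\int g_0(y)f(y-z)\,dy$ with $g_0\in C_0(\R^\ell)$ are dense in $C_0(\R^\ell)$. Indeed, a finite signed measure $\nu$ which annihilates them satisfies $\nu*f=0$, so $\hat\nu\hat f=0$ and $\nu=0$. Choose $g_0$ for which this function is within $1/2$ of $\psi$. Then
\[
\E_\pi g_0(Y_1)\ge\frac52,\qquad\int g_0(y)\,\Xi_k(x,y)\,dy\le\frac12\quad(|x|>R_0).
\]
Put $g=\delta(g_0-3/2)$. For a small fixed $\delta>0$ we obtain $\E_\pi g(Y_1)\ge0$ and
\[
\int e^{g(y)}\,\Xi_k(x,y)\,dy\le1-\delta+C\delta^2=:\rho_0<1\qquad(|x|>R_0).
\]

By tightness there are radii $R_1<R_2<\dots\to\infty$ such that $\pi(|x|>R_j)\le4^{-j}$, and $P(x,\{|x'|>R_{j+1}\})\le4^{-j}$ for $|x|\le R_j$ and $P\in\mathcal P$. Let $V_0(x)=2^j$, where $j\ge1$ is the least index with $|x|\le R_j$. Then $\pi(V_0)<\infty$ and
\[
PV_0\le2V_0+\sum_{i\ge1}2^{i+2}4^{-i}\le4V_0 .
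\]
Take $\kappa\in(0,1)$ with $\rho:=4^\kappa\rho_0<1$, and put $V=V_0^\kappa$. Jensen's inequality gives $PV\le4^\kappa V$. Splitting the integral in (H4) at $|x'|=R_0$, we bound it by $\rho V(x)+e^{\sup|g|}\sup_{|x'|\le R_0}V(x')$. \qed

\bigskip
\noindent\emph{Proof of Lemma \ref{Ldrift}.}
Put $U_k=\sum_{i=0}^{T-1}\big(1-\frac{i+1}T\big)g(Y_{k-i})$ and $W_k=V(X_k)e^{U_k}$. Then $|U_k|\le u$ and $U_k-U_{k-1}=g(Y_k)-\bar g_k$. Since $-G_k\le\bar g_k$,
\[
e^{-G_k}W_k\le e^{g(Y_k)}\,V(X_k)\,e^{U_{k-1}} .
\]
Let $\E'$ denote expectation in the wrong model. By (H4),
\[
\E'\big(e^{-G_k}(N+W_k)\mid\mathcal F_{k-1}\big)\le N+C_1e^u+\rho W_{k-1}\le e^a(N+\rho W_{k-1}).
\]
If $X_{k-1}\notin K$, then $W_{k-1}\ge N$, and so $N+\rho W_{k-1}\le e^{-\theta}(N+W_{k-1})$. Therefore
\[
(N+W_k)\exp\Big(\theta\,\#\{j\in[s,k):X_j\notin K\}-\sum_{j=s+1}^kG_j-a(k-s)\Big),\qquad k\ge s,
\]
is a supermartingale. Its initial value is at most $N+e^uV(x)$. We have $J(s,n)\le2\,\#\{j\in[s,n):X_j\notin K\}+1$, so on $F_s$ this number of exits is at least $(n-s)/16-1$. As $\theta/16=5a$, the final value of the supermartingale on $F_s$ is at least $Ne^{3a(n-s)-\theta}$. Markov's inequality completes the proof. \qed

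\bigskip
\noindent\emph{Proof of Lemma \ref{Ltyp}.}
We have $\PP\le C_0\PP_\pi$. Under $\PP_\pi$ the pair $(X,Y)$ is stationary and ergodic, and we extend it to negative times. Apply the maximal ergodic inequality to $\Lambda$ and the backward shift. It shows that the third requirement in $\Omega_m$ fails with probability at most $C_0q/a$.

Let $G_k^*$ be the stationary version of $G_k$. The two agree for $k\ge T$, and the first $T$ terms $G_k$ add up to at most $u$. So the first two requirements fail with probability at most
\[
r_0(m):=C_0\,\PP_\pi\Big(\exists\,l\ge m:\ J(-l,0)>\frac l{16}\ \text{ or }\ u+\sum_{-l<k\le0}G^*_k>al\Big).
\]
The summands in these two sums have means at most $1/64$ and $a/4$. Hence $r_0(m)\to0$ by the ergodic theorem.

Under \eqref{mix} both sequences of summands are bounded and have strong mixing coefficients $\alpha_i\le C(i+1)^{-\beta}$. For the centred sum $\Sigma_l$ of $l$ terms of a bounded stationary sequence, the fourth moment inequality \cite[Theorem 2.1]{Rio} gives
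\[
\E_\pi\Sigma_l^4\le C\Big(l\sum_{0\le i<l}\alpha_i\Big)^2+Cl\sum_{0\le i<l}(i+1)^2\alpha_i .
\]
For $\beta<2$ this is at most $Cl^{4-\beta}$. Suppose that one of the inequalities in the definition of $r_0$ holds for some $l\in[l_0,2l_0]$, with $l_0$ large. The summands are non-negative, so the corresponding sum of length $2l_0$ exceeds its mean by at least $cl_0$. This has probability at most $Cl_0^{-\beta}$. It remains to sum over $l_0=2^jm$, $j\ge0$. \qed

\bigskip
\noindent\emph{Proof of Lemma \ref{Lkey}.}
{\bf 1.} For $s<n$, $x_s\in K$, and $F$ equal to $F_s$ or to the whole space, put
\[
Z_s(x_s,F)=\int1_F\,1_K(x_{s+1})\prod_{k=s+1}^nP_k(x_{k-1},dx_k)\,\Xi_k(x_k,Y_k).
\]
The indicator of $F_s$ is the same for all $x_s\in K$. So (H3) gives
\begin{equation}\label{comp}
C_K^{-1}Z_s(0,F)\le Z_s(x,F)\le C_KZ_s(0,F)\qquad(x\in K).
\end{equation}
Let $c_k$ be the true density of $Y_{1:k}$ evaluated at the data, with $c_0=1$. Put $z_s(F)=Z_s(0,F)\,c_s/c_n$, and write $z_s$ when $F$ is the whole space. Integrating against the density $c_n$ and using Lemma \ref{Ldrift} with $x=0$, we get
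\begin{equation}\label{num}
\E\,z_s(F_s)\le Ce^{-3a(n-s)}.
\end{equation}
For $s\ge t$, Bayes' formula writes $\Pi^t(D_s\cap F)$ as the integral of $Z_s(\cdot,F)$ against a measure on $K$ which does not depend on $F$. Hence, by \eqref{comp},
\begin{equation}\label{ratio}
\Pi^t(D_s\cap F_s)\le C_K^2\,z_s(F_s)/z_s\qquad\text{on }\{z_s>0\}.
\end{equation}

{\bf 2.} We cannot bound all the denominators $z_s$ from below, but we can bound most of them. Call a time $s\in[t,n-m)$ \emph{good} if $z_s\ge e^{-2a(n-s)}$. This is a property of the observations alone. By \eqref{comp}, $\PP^s(D_s\cap A)\le C_K\E(z_s1_A)$ for $A\in\sigma(Y_{1:n})$. On $\Omega_m$ we have $L_s\ge e^{-a(n-s)}$. Therefore
\begin{align*}
\PP(\Omega_m\cap D_s\cap\{s\text{ is not good}\})&\le e^{a(n-s)}\,\PP^s\big(D_s\cap\{z_s<e^{-2a(n-s)}\}\big)\\
&\le C_Ke^{-a(n-s)}.
\end{align*}
In the same way,
\begin{equation}\label{den}
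\PP\big(L_t\ge e^{-al},\ w_t<e^{-2al}\big)\le e^{al}\,\E\big(w_t\,1_{\{w_t<e^{-2al}\}}\big)\le e^{-al}\qquad(l\ge0).
\end{equation}
Let $\mathcal T\in\sigma(Y_{1:n})$ be the event that $w_t\ge e^{-2a(n-t)}$ and that, for all $s\in[t,n-m]$,
\[
\#\{k\in[s,n-m):k\text{ is not good}\}\le\frac{n-s}{16},\qquad\sum_{k=s+1}^nG_k\le a(n-s).
\]
On $\Omega_m$, outside an event of probability at most $Ce^{-am}$, the bound on $w_t$ holds and every $k\in[t,n-m)$ at which the true signal realises $D_k$ is good. The number of bad times in $[s,n-m)$ is then at most $J(s,n)$. Thus
\begin{equation}\label{Tc}
\PP(\mathcal T^c)\le\PP(\Omega_m^c)+Ce^{-am}.
\end{equation}

{\bf 3.} Fix observations in $\mathcal T$, and take any path $x_{0:n}\in B_m$. Let $s$ be the last good time at which this path realises $D_s$; if there is none, let $s=t$. Every good time in $(s,n-m)$ is counted in $J(s,n)$. So, for this path,
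\[
J(s,n)\ge(n-m-s-1)-\frac{n-s}{16}+\frac m4\ge\frac{n-s}8-1 ,
\]
and $F_s$ occurs. By \eqref{ratio} and the definitions of good times and of $\mathcal T$,
\[
1_{\mathcal T}\,\Pi^t(B_m)\le C_K^2\sum_{s=t}^{n-m-1}e^{2a(n-s)}z_s(F_s)+e^{2a(n-t)}\,w_t\,\Pi^t(F_t).
\]
By Lemma \ref{Ldrift},
\[
\E\big(w_t\Pi^t(F_t)\big)=\PP^t(F_t)\le C\,\E V(X_t)\,e^{-3a(n-t)},
\]
and $\E V(X_t)\le C_0\pi(V)$. Together with \eqref{num}, this gives $\E(1_{\mathcal T}\Pi^t(B_m))\le Ce^{-am}$. Adding \eqref{Tc} completes the proof. \qed

\bigskip
\noindent\emph{Proof of Lemma \ref{Lcoup}.}
Fix the observations. Put $v_n=1$ and $v_{k-1}(x)=\int P_k(x,dx')\,\Xi_k(x',Y_k)\,v_k(x')$. These functions are positive, and they are finite along almost every path under $\Pi^t$ and $\Pi^{t'}$; we consider only such states. Under both laws the signal evolves after time $n-m$ by the same Markov kernels
\[
M_k(x,dx')=P_k(x,dx')\,\Xi_k(x',Y_k)\,v_k(x')/v_{k-1}(x).
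\]
Hence the same is true under the positive and negative parts $\sigma^\pm$ of $\sigma=\Pi^t-\Pi^{t'}$. Each has mass $\|\sigma\|/2$. We may assume that $\sigma\ne0$; let $\bar\sigma^\pm$ be the normalised parts.

Couple two chains with laws $\bar\sigma^+$ and $\bar\sigma^-$ on $[n-m,n]$ as follows. On each step, first decide independently for the two chains whether the next state lies in $K$. If both present states and both next states lie in $K$, call the step a \emph{trial} and draw the next states by a maximal coupling. Otherwise draw them independently. After meeting, the chains move together.

By (H3), for $x,x'\in K$ the conditional laws $M_k(x,\cdot\mid K)$ and $M_k(x',\cdot\mid K)$ have ratio at least $C_K^{-2}$. So each trial succeeds with conditional probability at least $C_K^{-2}$. If the chains have not met by time $n$ and neither path is in $B_m$, then at least $m/2$ trials have failed. Consequently,
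\[
\|\mu_n^t-\mu_n^{t'}\|\le\|\sigma\|\Big((1-C_K^{-2})^{m/2}+\bar\sigma^+(B_m)+\bar\sigma^-(B_m)\Big),
\]
which is the assertion. \qed

\bigskip
\noindent\emph{Proof of Lemma \ref{Lhel}.}
The function $x\mapsto|x^{1/p}-1|^p$ is convex, and $\E(\varphi_t\mid Y_{1:n})=1$. Hence
\[
\|\varphi_t^{1/p}-L_t^{1/p}\|_p=\|1-w_t^{1/p}\|_p\le\|L_t^{1/p}-1\|_p ,
\]
and it suffices to estimate the last norm.

Put $\eta_k=\lambda_k^{1/p}-1$ and $S_j=\prod_{k=t+1}^j(1+\eta_k)$, so that $S_j^p$ is a martingale. Let $\tau$ be the first $j\le n$ with $|S_j-1|>1/2$, and let $\tau=n$ if there is none. On $\{\tau<n\}$,
\[
\E(|S_n-1|^p\mid\mathcal F_\tau)\le1+S_\tau^p\le C|S_\tau-1|^p .
\]
So $\|S_n-1\|_p\le C\|S_\tau-1\|_p$. Let $a_k=-\E(\eta_k\mid\mathcal F_{k-1})\ge0$. Then $S_\tau-1=M-A$, where
\[
M=\sum_{t<k\le\tau}S_{k-1}(\eta_k+a_k),\qquad A=\sum_{t<k\le\tau}S_{k-1}a_k ,
\]
and $S_{k-1}\le3/2$ in both sums. Since $S_\tau\ge0$, we have $A\le1+|M|$. Thus
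\[
|S_\tau-1|\le2|M|+\min(1,A)\le2|M|+\sqrt A .
\]
The inequalities of Burkholder and Minkowski give $\|M\|_p\le Cq\sqrt{n-t}$.

Next let $e_k=\E(|\eta_k|^p\mid\mathcal F_{k-1})^{1/p}$. Then $e_k^p\le2$ and $\|e_k\|_p\le q$. Since $\E(\lambda_k\mid\mathcal F_{k-1})=1$,
\[
pa_k=\E\big((1+\eta_k)^p-1-p\eta_k\mid\mathcal F_{k-1}\big)\le C\,\E(\eta_k^2+|\eta_k|^p\mid\mathcal F_{k-1})\le Ce_k^2 .
\]
Hence $\|\sqrt A\|_p^2=\|A\|_{p/2}\le C\sum_{k>t}\|e_k\|_p^2\le Cq^2(n-t)$. \qed

\section{Proof of Theorem \ref{T1} and Corollary \ref{C1}}\label{S4}

{\bf 1.} Put $r(m)=r_0(m)+q+e^{-cm}$, where $c\le a$ is small enough for Lemma \ref{Lcoup}. By Lemmata \ref{Ltyp} and \ref{Lkey},
\begin{equation}\label{tight}
\E\,\Pi^t(B_m)\le Cr(m)\qquad(t\le n-m).
\end{equation}
For $x,y\ge0$ we have $|x-y|\le p\,|x^{1/p}-y^{1/p}|\,(x+y)^{1-1/p}$. So, by H\"older's inequality, for any event $B$,
\begin{equation}\label{hold}
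\E\,|\Pi^t-\Pi^{t'}|(B)\le p\,\|\varphi_t^{1/p}-\varphi_{t'}^{1/p}\|_p\,\big(\E\,\Pi^t(B)+\E\,\Pi^{t'}(B)\big)^{1-1/p}.
\end{equation}

\noindent{\bf 2.} We pass from the true model to the wrong one in dyadic blocks, going backwards in time. Let $t_j=\max(n-2^j,0)$. For any integer $I\ge0$,
\[
\mu_n-\mu_n'=(\mu_n^n-\mu_n^{t_0})+\sum_{j=0}^{I-1}(\mu_n^{t_j}-\mu_n^{t_{j+1}})+(\mu_n^{t_I}-\mu_n^0).
\]
The first term has mean norm at most $Cq$, by \eqref{hold} and Lemma \ref{Lhel}.

The $j$-th term of the sum vanishes if $2^j\ge n$. Otherwise apply Lemma \ref{Lcoup} with $m=2^j$. Bound its two terms by \eqref{hold}, with $B$ the whole space and with $B=B_m$. Lemma \ref{Lhel} and \eqref{tight} then give
\[
\E\|\mu_n^{t_j}-\mu_n^{t_{j+1}}\|\le Cq\,2^{j/2}\,r(2^j)^{1-1/p}.
\]
The last term vanishes if $2^I\ge n$. Otherwise its mean norm is at most $Cr(2^I)$, by Lemma \ref{Lcoup} and \eqref{tight}. Altogether,
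\begin{equation}\label{master}
\sup_n\E\|\mu_n'-\mu_n\|\le C\,r(2^I)+Cq\sum_{j=0}^{I-1}2^{j/2}\,r(2^j)^{1-1/p}.
\end{equation}

\noindent{\bf 3.} Choose $I$ with $2^I\le1/q<2^{I+1}$. Since $r$ is bounded, the right-hand side of \eqref{master} is at most $Cr(2^I)+C\sqrt q$, which tends to $0$ with $q$.

Now assume \eqref{mix}. If $\beta\ge2$, replace it by $3/2$; this keeps $\gamma>1$. Let $I$ be the largest integer with $2^{-I\beta}\ge q^{\min(1,\gamma)}$. Then $r(2^j)\le C2^{-j\beta}$ for $j\le I$. Since $1/2-\beta(1-1/p)=\beta(1/\gamma-1)$, the bound \eqref{master} becomes
\[
Cq^{\min(1,\gamma)}+Cq\sum_{j<I}2^{j\beta(1/\gamma-1)} .
\]
The sum is bounded if $\gamma>1$. It equals $I\le C\ln(1/q)$ if $\gamma=1$, and it is at most $Cq^{\gamma-1}$ if $\gamma<1$. This proves Theorem \ref{T1}.

\bigskip
\noindent{\bf 4.} We turn to the corollary. Apply Lemma \ref{Lsens} to the regular family of kernels \eqref{sig} whose drifts are within $\Delta$ of $b$. Fix a small $\varepsilon\le\varepsilon_0$ and an integer $n_0$. On each step $k>n_0$, replace the estimators by $(b,h)$ unless
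\[
\sup_{|x|\le1/\varepsilon}|\tilde b_k-b|\le\varepsilon\quad\text{and}\quad\sup|\tilde h_k-h|\le\varepsilon .
\]
For large $n_0$, the probability that a replacement is ever made is less than $\varepsilon$. We work with the modified model.

By Example 4, on the steps $k>n_0$ it satisfies (H5) with $p=2$ and
\[
q=C\,\|2\varepsilon+\Delta1_{\{|x|>1/\varepsilon\}}\|_{L^2(\pi)} .
\]
This tends to $0$ with $\varepsilon$, so we may assume $q<a$. The filter $\mu_n^{n_0}$ uses the true model on the first $n_0$ steps. Theorem \ref{T1} applies to it and gives $\E\|\mu_n^{n_0}-\mu_n\|\le\omega(q)$.

It remains to show that the first $n_0$ steps are forgotten. Let $m=n-n_0\to\infty$ and $t\in\{0,n_0\}$. By the ergodic theorem, with probability tending to one, $L_t\ge e^{-am}$ and $\sum_{n_0<k\le n}G_k\le am$. Under the second inequality $B_m$ implies $F_{n_0}$. By \eqref{den} with $l=m$,
\[
\E\,\Pi^t(B_m)\le o(1)+e^{2am}\,\PP^t(F_{n_0}).
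\]
Since $P_kV\le4V$ on all steps, the mean of $V(X_{n_0})$ under $\PP^t$ is at most $4^{n_0}\mu_0(V)$. The proofs of Lemma \ref{Ldrift} with $s=n_0$ and of Lemma \ref{Lcoup} use (H3) and (H4) only for $k>n_0$, and do not use (H5). The former now gives $\E\,\Pi^t(B_m)\to0$, and the latter gives $\E\|\mu_n^0-\mu_n^{n_0}\|\to0$. So for the original estimators
\[
\limsup_n\E\|\mu_n'-\mu_n\|\le2\varepsilon+\omega(q),
\]
and we let $\varepsilon\to0$. \qed

\section{Proof of Theorem \ref{T2}}\label{S5}

{\bf 1.} The kernels $P$ with $e^{-1}Q\le P\le eQ$ form a regular family. So part (a) follows from Lemma \ref{Lsens}, Example 4 and Theorem \ref{T1}.

\bigskip
\noindent{\bf 2.} Suppose now that $h(\R^d)\subset H_\infty$. We construct a signal which can imitate its own observations while staying arbitrarily far away.

Fix a countable dense subset of $H_\infty$ as an alphabet. A \emph{list} is a finite sequence of words of a common length, with repetitions allowed. Enumerate the lists as $\mathcal C_2,\mathcal C_3,\dots$ so that each occurs infinitely often. For every entry $w$ of $\mathcal C_j$ and every position $i$ in it, choose a ball $A_{j,w,i}\subset\{|x|>j\}$ on which $|h-w_i|\le1/j$. Since $w_i\in H_\infty$ and $h$ is continuous, this can be done with all the balls disjoint. Let $A_j=\bigcup_{w,i}A_{j,w,i}$. Take a positive continuous probability density $\chi$ which integrates the locally bounded function
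\[
|h|^2+\sum_jj\,1_{A_j}\sup_{A_j}(1+|h|^2).
\]

Define $Q$ as follows. From a point outside $\bigcup_jA_j$, the next state is drawn from $\chi$. From $A_{j,w,i}$ it is drawn from $\chi$ with probability $1/j$, and otherwise uniformly from the next ball. The next ball is $A_{j,w,i+1}$ or, at the end of the word, $A_{j,w',1}$ for a uniformly chosen entry $w'$ of $\mathcal C_j$.

A bounded set meets only finitely many $A_j$, so $Q$ is regular. The draws from $\chi$ are regenerations, and a cycle which starts in $A_j$ stays there and has mean length $j$. By the choice of $\chi$, there is an invariant probability $\pi$, and $\pi(|h|^2)<\infty$.

Fix $\varepsilon>0$ and a ball $K$. Choose a finite $\varepsilon$-net $E\subset\R^\ell$ for $h(K)$ which contains no atom of the law $\pi h^{-1}$. In the wrong model take $P=Q$. Let $\tilde h(x)$ be a point of $E$ nearest to $h(x)$ for $x\in K$, and let $\tilde h=h$ outside $K$.

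\bigskip
\noindent{\bf 3.} Let $\Gamma_n$ and $\Gamma_n'$ be the laws of $Y_{1:n}$ in the true and the wrong model. We claim that
\begin{equation}\label{rate0}
\liminf_{n\to\infty}\frac1n\KL(\Gamma_n|\Gamma_n')=0 .
\end{equation}
Let $f$ be the noise density. By \eqref{noise}, the relative entropy between two translates of $f$ at distance $|v|$ is at most $C(|v|+|v|^2)$. By convexity, $\kappa_n:=\KL(\Gamma_n|f^{\otimes n})\le Cn$. By stationarity $\kappa_n$ is superadditive, so $\kappa_n/n\to\kappa:=\sup_n\kappa_n/n$. Given $\delta>0$, choose $l$ with $\kappa-\kappa_l/l<\delta$.

The law of $(h(X_1),\dots,h(X_l))$ is carried by $H_\infty^l$ and has a second moment. So it can be approximated in the quadratic Wasserstein distance by uniform laws on lists of words of length $l$. Let $\tilde\Gamma$ be the law of the observations along one uninterrupted passage through a random entry of $\mathcal C_j$. By convexity again, there are arbitrarily large $j$, with word length $l$, for which $\KL(\Gamma_l|\tilde\Gamma)<\delta$. Take one with $A_j\cap K=\emptyset$ and $1-1/j>e^{-\delta}$.

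With some probability $c>0$, $X_0$ lies in the last ball of a word of $\mathcal C_j$. Since $\tilde h=h$ on $A_j$, it follows that $\Gamma'_{kl}\ge ce^{-\delta kl}\,\tilde\Gamma^{\otimes k}$ for all $k$. Therefore
\[
\KL(\Gamma_{kl}|\Gamma_{kl}')\le\ln\frac1c+\delta kl+(\kappa_{kl}-k\kappa_l)+k\,\KL(\Gamma_l|\tilde\Gamma)\le\ln\frac1c+3\delta kl .
\]
This proves \eqref{rate0}.

\bigskip
\noindent{\bf 4.} Put $\nu_n=\frac1n\sum_{k<n}\E\,\mu_k'Q$, and note that $\E\,\mu_kQ=\pi$. By the chain rule and convexity,
\[
\frac1n\KL(\Gamma_n|\Gamma'_n)\ge\KL\big((\pi h^{-1})*f\ \big|\ (\nu_n\tilde h^{-1})*f\big).
\]
So, along a subsequence, $(\nu_n\tilde h^{-1})*f\to(\pi h^{-1})*f$ in total variation. Along it the laws $\nu_n\tilde h^{-1}$ are tight. Since $\hat f\ne0$ on a dense set, they converge weakly to $\pi h^{-1}$. The set $E$ is closed and $\pi h^{-1}(E)=0$, so
\[
\nu_n(K)\le\nu_n\tilde h^{-1}(E)\to0 .
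\]
On the other hand,
\[
\sup_k\E\|\mu'_k-\mu_k\|\ge\|\nu_n-\pi\|\ge2\big(\pi(K)-\nu_n(K)\big).
\]
Hence $\mathcal E(\varepsilon)\ge2\pi(K)$. The ball $K$ was arbitrary, and (b) follows. \qed

\section{Proof of Theorem \ref{T3}}\label{S6}

{\bf 1.} The assumption $\gamma\le1$ implies $\beta\le1$. For $s>1$ let $W_s(x)=|x|^{2s}$. Taylor's formula gives
\begin{equation}\label{tay}
QW_s-W_s=\big(2s(s-1-\beta)+o(1)\big)\,|x|^{2s-2},\qquad|x|\to\infty .
\end{equation}
If $1<s<1+\beta$, the right-hand side tends to $-\infty$. Foster's criterion and the accompanying moment bound \cite[Theorems 11.3.4 and 14.3.7]{MT} show that $\pi$ exists and that $\pi(|x|^{2s-2})<\infty$. Thus $\pi(|x|^{2\beta'})<\infty$ for all $0<\beta'<\beta$. Being unique, $\pi$ is rotation invariant.

For two copies of the chain, $W_s(x)+W_s(x')$ has drift at most $-1$ outside a compact set, and bounded drift on it. On that set the copies can be made to meet in one step with probability bounded below. So the meeting time $\tau$ satisfies
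\[
\E_{x,x'}\tau\le W_s(x)+W_s(x')+C .
\]
Given $0<\beta'<\beta$, take $s\in(1,1+\beta)$ with $s\beta'<\beta$. Jensen's inequality gives $\E_{\pi\otimes\pi}\tau^{\beta'}<\infty$, and \eqref{mix} follows with the exponent $\beta'$. Now Lemma \ref{Lsens}, Example 4 and Theorem \ref{T1} yield $\mathcal E_p(q)=O(q^{\gamma'})$ for all $\gamma'<\gamma$. For $p=\infty$ they are applied with a large finite $p$.

\bigskip
\noindent{\bf 2.} We show that $\pi(|x|^{2s-2})=\infty$ for $s>1+\beta$. By \eqref{tay}, $QW_s\ge W_s$ on $\{W_s\ge R\}$ for some $R>0$. Let $\Theta$ be smooth, convex and non-decreasing, equal to zero on $[0,R]$ and of slope one on $[R+1,\infty)$. Put $W=\Theta(W_s)$. By Jensen's inequality $QW\ge W$ everywhere, and the inequality is strict near the origin.

Let $W^{(N)}(x)=W(x)\chi(x/N)$, where $\chi$ is a smooth compactly supported cut-off equal to one near $0$. The derivatives of $W^{(N)}$ of order $i=1,2$ are bounded by $C(1+|x|)^{2s-i}$, uniformly in $N\ge1$. Since $|b(x)|\le C/(1+|x|)$,
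\[
|QW^{(N)}-W^{(N)}|\le C(1+|x|)^{2s-2}.
\]
Also $\pi(QW^{(N)}-W^{(N)})=0$. If the moment were finite, dominated convergence would give $\pi(QW-W)=0$, which is false.

Let $A_N=\{N\le|x|<2N\}$. It follows that, for each $\beta'>\beta$,
\begin{equation}\label{ann}
\pi(A_N)\ge N^{-2\beta'}\quad\text{for infinitely many }N=2^j .
\end{equation}

\noindent{\bf 3.} Let $\vartheta$ be the polar angle of $x$, and let $N$ be large. For $x\in A_N$ define $x+\tilde b(x)$ as the vector $x+b(x)$ rotated through the angle $-N^{-2}\sin\vartheta$. Elsewhere let $\tilde b=b$. Denote the resulting kernel by $P$. Then $|\tilde b-b|\le2/N$ and
\[
\|\tilde b-b\|_{L^p(\pi)}\le q_N:=2N^{-1}\pi(A_N)^{1/p}.
\]
The noise is isotropic and $|x+\tilde b(x)|=|x+b(x)|$ depends only on $|x|$. So $(|X_n|)$ is the same Markov chain in both models, and the observations have the same law. Therefore $\E\mu_n'=\pi P^n$, while $\E\mu_n=\pi$. This gives
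\begin{equation}\label{low}
\E\|\mu'_n-\mu_n\|\ge\|\pi P^n-\pi\| .
\end{equation}

Take a smooth $\psi$ supported in $\{1/4\le|x|\le4\}$ and equal to the first coordinate of $x$ on $\{1/2\le|x|\le3\}$. Put $\psi_N(x)=\psi(x/N)$. By Taylor's formula, $\sup|P\psi_N-\psi_N|\le CN^{-2}$. The difference $P\psi_N-Q\psi_N$ vanishes outside $A_N$, and on $A_N$ it equals $|x|N^{-3}\sin^2\vartheta+O(N^{-3})$. By rotation invariance, for large $N$,
\[
\pi(P\psi_N-\psi_N)=\pi(P\psi_N-Q\psi_N)\ge\tfrac13N^{-2}\pi(A_N).
\]
The averages of $\pi P^k(P\psi_N-\psi_N)$ over $k<n$ tend to zero, because the sum telescopes. Hence $\sup_n\|\pi P^n-\pi\|\ge c\,\pi(A_N)$, with $c$ independent of $N$.

For $N$ as in \eqref{ann} we have $q_N\le2\pi(A_N)^{1/(2\beta')+1/p}$. So, by \eqref{low},
\[
\mathcal E_p(q_N)\ge c\,\pi(A_N)\ge c'\,q_N^{\gamma(\beta',p)} .
\]
Since $q_N\to0$ and $\beta'>\beta$ is arbitrary, the estimate $O(q^{\gamma'})$ fails for every $\gamma'>\gamma$. \qed

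\end{document}
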